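\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide,algorithm,algorithmic}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\calX}{\mathcal X}
\newcommand{\calV}{\mathcal V}
\newcommand{\calK}{\mathcal K}
\newcommand{\calQ}{\mathcal Q}
\newcommand{\calE}{\mathcal E}
\newcommand{\eps}{\varepsilon}
\newcommand{\llb}{\lambda_{\mathrm{LB}}}
\newcommand{\lub}{\lambda_{\mathrm{UB}}}
\newcommand{\lloc}{\underline\lambda}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assume}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Localized subspace bounds for Hermitian eigenproblems\\ with many parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}
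\maketitle

\begin{abstract}
We study guaranteed bounds for the smallest eigenvalue of a large Hermitian matrix $A(\mu)$ that depends affinely on $\mu\in[-1,1]^P$, when $P$ is large. Such bounds supply the stability constants needed in reduced basis methods. We first show that, for sufficiently large matrices, every reliable method based only on matrix-vector products and extreme eigenpairs needs a number of queries exponential in $P$. This includes the Successive Constraint Method and its subspace variants, and it happens even for a family with a constant eigenvector and a uniform spectral gap. We then show that spatial locality removes the obstruction. Consider a Lagrange finite element discretization of a second-order system with bounded coefficients on a Lipschitz domain in $\R^d$. Suppose that the domain is covered by a regular grid of $M$ overlapping patches, each resolved by the mesh and influenced by at most $k$ parameters. For fixed $k$, we construct a subspace of dimension $O(M\eps^{-(k+d-1)/2}\log^{k+d}(2M/\eps))$ whose smallest Ritz value is within $\eps$ of the discrete coercivity constant for every $\mu$. The estimate is uniform in $P$ and over shape-regular meshes, and it requires neither a spectral gap nor pointwise ellipticity. A dimension of order $M\eps^{-k/2}$ is necessary in general. We also obtain polynomial bounds for inf-sup constants and, on sufficiently fine meshes, for a whole ball of piecewise H\"older coefficients at once.
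\end{abstract}

\smallskip\noindent
\textbf{Keywords.} parametric eigenvalue problem, coercivity constant, inf-sup constant, curse of dimensionality, localized model reduction, guaranteed lower bound

\section{Introduction}

Consider Hermitian matrices $A_0,\dots,A_P\in\C^{N\times N}$ and the family
\begin{equation}\label{eq:family}
 A(\mu)=A_0+\mu_1A_1+\dots+\mu_PA_P,\qquad \|A(\mu)\|_2\le1,\qquad \mu\in D=[-1,1]^P.
\end{equation}
Write $\lambda(\mu)$ for its smallest eigenvalue. Given a tolerance $\eps$, the task is to prepare bounds
\begin{equation}\label{eq:task}
 \llb(\mu)\le\lambda(\mu)\le\lub(\mu)\le\llb(\mu)+\eps,\qquad\mu\in D,
\end{equation}
that can afterwards be evaluated at a cost independent of $N$. Bounded nonlinear scalar coefficients fit into~\eqref{eq:family} after rescaling, if their values are treated as the parameters. The main source of this problem is the reduced basis method for parametrized partial differential equations (PDEs)~\cite{RHP}. There, $\lambda(\mu)$ is a discrete coercivity constant, and a guaranteed lower bound for it turns a residual into an error bound.

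The Successive Constraint Method (SCM)~\cite{HRSP} computes lower bounds from sampled eigenvalues by linear programming. Sirkovi\'c and Kressner~\cite{SK} improved both bounds by projecting onto the sampled eigenvectors, and Manucci, Mengi and Guglielmi~\cite{MMG} proved uniform convergence for a variant of that method. With few parameters it is very effective. For a heat equation with nine parameters on nine blocks, however, only the upper bounds in~\cite{SK} converged at a useful rate. The authors linked this to small eigenvalue gaps and resorted to a residual-based estimate that carries no guarantee. Two questions arise. Can a guaranteed lower bound be inherently much more expensive than a good approximation? Can the stability constants of PDEs with many parameters nevertheless be certified at polynomial cost?

We show that the answer to the first question is yes, even when the gap is large. The answer to the second is also yes, provided that the following structure is available and is used by the algorithm.

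\begin{assume}[Local parameter dependence]\label{ass:local}
There are nonzero subspaces $\calX_1,\dots,\calX_M\subset\C^N$, matrices $\Psi_1,\dots,\Psi_M$, and sets $S_i\subset\{1,\dots,P\}$ of size $k\ge1$ such that
\[
 \Psi_1+\dots+\Psi_M=I,\qquad \operatorname{range}(\Psi_i)\subset\calX_i,\qquad
 A_q\calX_i=\{0\}\quad\text{for } q\in\{1,\dots,P\}\setminus S_i.
\]
\end{assume}

For a PDE, $\calX_i$ consists of the functions supported in a patch and $\Psi_i$ comes from a partition of unity. For $P$ square blocks with one parameter each, one can take $k=4$ and $M=O(P)$.

Several earlier results bear on the first question. Simple eigenvalues can be approximated at rates independent of $P$ under suitable gap and decay assumptions~\cite{AS}. On the other hand, deciding semidefiniteness on a cube is NP-hard~\cite{Nem}, and convex bodies given by oracles are hard to approximate~\cite{BF}. Our lower bound is unconditional and allows arbitrary products with the matrices $A_q$. It hides a rank-one perturbation in Gaussian noise, as Simchowitz, El Alaoui and Recht~\cite{SER} did for a single matrix.

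For the second question, the closest work is on localized model reduction. Babu\v{s}ka and Lipton~\cite{BL} introduced optimal local spaces computed from the singular vectors of restriction operators. See~\cite{MS} for a finite element version and~\cite{SP,AH} for parametrized problems. Static condensation has been applied to parametrized eigenproblems at shifts below the local eigenvalues~\cite{VHKNP}. These methods rely on stable local problems. At a coercivity constant the shifted local problems are often nearly singular, because the constant often belongs to the essential spectrum of the continuous problem. For scalar diffusion, this part of the spectrum can be read off from the coefficient~\cite{GMNS}; for systems, and with lower-order terms, pointwise estimates need not be sharp. Guaranteed stability bounds for an individual PDE are computed in~\cite{CF}.

Our construction rests on an alternative that can be viewed as a quantitative form of Simonenko's local principle~\cite{Sim}. If some patch has an eigenvalue close to $\lambda(\mu)$, then a local eigenvector already gives a good Ritz value. Otherwise all shifted local problems are definite, and the global eigenvector is a sum of local solutions. We show that these lie close to small spaces that can be sampled in $k+1$ variables. The resulting Ritz value is accurate for every $\mu$, so subtracting the tolerance gives a lower bound. The main result is Theorem~\ref{thm:main}. To our knowledge, it gives the first bounds~\eqref{eq:task} for general second-order systems whose size is independent of the mesh and nearly linear in the number of patches, with no assumption on eigenvalue gaps.

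Section~\ref{sec:blackbox} proves the exponential lower bound. Section~\ref{sec:local} develops the localized subspace approach under Assumption~\ref{ass:local}. Section~\ref{sec:fem} estimates the dimension of the subspace for finite element matrices, and Section~\ref{sec:infsup} treats inf-sup constants.

\section{Black-box methods}\label{sec:blackbox}

\subsection{Queries and reliability}

In this section all matrices and vectors are real. Fix $\ell\ge1$. A \emph{black-box method} learns about the family~\eqref{eq:family} through two kinds of queries:
\begin{enumerate}
\item[(a)] given $q$ and $v$, it receives $A_qv$;
\item[(b)] given $\theta_0\in\R$ and $\theta\in\R^P$, it receives the $\ell$ smallest eigenvalues of $\theta_0A_0+\dots+\theta_PA_P$, with some choice of orthonormal eigenvectors.
\end{enumerate}
The method may be adaptive and randomized, and all other computations are free. It returns a function $\llb:D\to[-\infty,\infty)$. We call it \emph{reliable} if, for every family~\eqref{eq:family}, every valid choice of the answers and every fixed $\mu\in D$,
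\[
 \Prob\big(\llb(\mu)>\lambda(\mu)\big)\le 0.1.
\]
SCM and the methods in~\cite{SK,MMG}, including the computation of their bounding boxes and projected matrices, are reliable black-box methods. A method remains reliable if it is stopped after $J$ queries and then returns $-\infty$.

\subsection{An exponential lower bound}

\begin{theorem}\label{thm:curse}
There are absolute constants $c,C>0$ with the following property. Let $P\ge C$, $1\le J\le e^{cP}$ and $N\ge C(\ell P+J^5)$. For every reliable black-box method with at most $J$ queries, there is a family~\eqref{eq:family} such that
\begin{enumerate}
\item[(i)] $\lambda(\mu)=0$ on $D$, with an eigenvector that does not depend on $\mu$, and all other eigenvalues are at least $0.1$;
\item[(ii)] for a uniformly random vertex $s\in\{-1,1\}^P$, the method returns $\llb(s)\le-0.1$ with probability at least $3/4$.
\end{enumerate}
\end{theorem}

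For this family, the upper bound and the residual-based estimate from~\cite{SK} are exact after one sample. The entire cost lies in the guarantee. Exponential growth is the correct order, since by concavity the $2^P$ vertex samples certify $\lambda\ge0$.

For the proof, let $G_1,\dots,G_P\in\R^{n\times n}$ and $u\in\R^n$ have independent $\mathcal N(0,1/n)$ entries. To a vertex $s$ we associate $z=25s/\sqrt P$. Consider a procedure that makes $m$ adaptive products with $P$ given matrices or their transposes. Let $\Prob_0$ be the law of its run on the matrices $G_q$, and $\Prob_s$ the law of its run on $G_q+z_quu^T$. We write $\E_s$ for the average over all vertices.

\begin{lemma}\label{lem:hidden}
There are absolute constants $c,C>0$ such that, if $P\ge C$, $m\le e^{cP}$ and $n\ge Cm^5$, then any events $\mathcal A_s$ determined by the run satisfy
\[
 \E_s\Prob_0(\mathcal A_s)\le\tfrac{10}{9}\,\E_s\Prob_s(\mathcal A_s)+0.03.
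\]
\end{lemma}
\begin{proof}
The proof is given in Appendix~\ref{app}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:curse}]
Let $n=N-1-\ell(P+1)$ and define
\[
 \Gamma(\mu)=I_\ell\otimes\begin{bmatrix}0&\mu^T\\ \mu&0\end{bmatrix},\qquad
 W(\mu)=\frac12\sum_{q=1}^P\mu_q(G_q+G_q^T),
\]
\[
 A(\mu)=[\,0\,]\oplus\Big(\frac14I-\frac{6\,\Gamma(\mu)}{50\sqrt P}\Big)\oplus\Big(\frac14I-\frac{W(\mu)}{50\sqrt P}\Big).
\]
Let $A^s(\mu)$ be the same family with $G_q+z_quu^T$ in place of $G_q$. For a unit vector $\theta$, the norm of $\sum_q\theta_qG_q$ exceeds $3$ with probability at most $e^{-n/2}$~\cite{DS}. Using a $1/4$-net of the sphere with at most $9^P$ points, we find that
\begin{equation}\label{eq:good}
 \|W(\theta)\|_2\le4\|\theta\|_2\ \text{ for all }\theta\in\R^P,\qquad 0.9\le\|u\|_2^2\le1.1
\end{equation}
holds with probability at least $0.99$. On this event $A$ satisfies~\eqref{eq:family} and (i), because $1/4-6/50>0.1$. Moreover,
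\[
 \|A^s(\mu)\|_2\le\frac14+\frac{4+27.5}{50}<1,\qquad
 \lambda_{\min}(A^s(s))\le\frac14-\frac{22.5-4}{50}<-0.1.
\]

We simulate the method by answering each query of type (b) from the first two diagonal blocks, which are deterministic. The simulation uses at most $2J$ products with the random matrices and their transposes. Since $\Gamma(\theta)$ has the eigenvalue $\|\theta\|_2$ with multiplicity at least $\ell$, the simulated answers are valid for $A$ on the event~\eqref{eq:good}. They are also valid for $A^s$ as long as $|\theta^Tz|\le\|\theta\|_2$. We let the true oracle return the simulated answer whenever that answer is valid.

Let $\mathcal A_s$ be the event that the simulation returns $\llb(s)>-0.1$ and that all its queries of type (b) satisfy $|\theta^Tz|\le\|\theta\|_2$. Reliability for $A^s$ gives $\Prob_s(\mathcal A_s)\le0.1+0.01$. Under $\Prob_0$ the queries do not depend on $s$. By Hoeffding's inequality, one of them violates the condition with probability at most $2Je^{-P/1250}\le0.01$. Lemma~\ref{lem:hidden} now gives
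\[
 \E_s\Prob_0\big(\llb(s)>-0.1\big)\le\tfrac{10}{9}\cdot0.11+0.03+0.01<0.17.
\]
Hence some realization of $G_1,\dots,G_P$ that satisfies~\eqref{eq:good} has property (ii).
\end{proof}

For SCM and its subspace variants, exponential growth already occurs in a centred version of the block example from~\cite{SK}.

\begin{example}\label{ex:block}
Divide $\Omega=(0,1)^2$ into $P\ge4$ equal squares $\Omega_q$ and let
\[
 a(u,u;\mu)=\|u\|_{H^1}^2-\sum_{q=1}^P\mu_q\int_{\Omega_q}\partial_1u\,\partial_2u.
\]
Let $A(\mu)$ represent this form in an $H^1$-orthonormal basis of a piecewise linear finite element space. Its eigenvalues lie in $[1/2,3/2]$; the scaling in~\eqref{eq:family} plays no role here. Functions that oscillate rapidly along a diagonal have Rayleigh quotients close to $\pm1/2$ for $A_q$. On a sufficiently fine mesh there are therefore, for each $q$ and each sign, $\ell$ functions with disjoint supports in $\Omega_q$ and quotients beyond $\pm1/4$. Thus the $\ell$th smallest eigenvalue of $A(\mu)$ is at most $1-\|\mu\|_\infty/4$.

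Append the diagonal entry $1-s^T\mu/P$ to $A(\mu)$, where $s$ is a random vertex. At a given sample $\mu$, this entry is below $1-\|\mu\|_\infty/4$ with probability at most $e^{-P/32}$. For fewer than $e^{P/32}$ samples, some $s$ therefore leaves the $\ell$ smallest sampled eigenpairs unchanged, together with the projected matrices and the bounding box. The enlarged family has the eigenvalue $0$ at $\mu=s$. Consequently, no bound that is computed from these data and is valid for all Hermitian families can certify $\lambda(s)>0$.
\end{example}

\section{Localized subspace approach}\label{sec:local}

From now on Assumption~\ref{ass:local} holds. We use two tolerances, $0<\eps\le1$ and $0<\tau\le\eps/2$. The first will be met everywhere, and the second wherever the local problems are sufficiently definite. We set
\[
 \gamma=\eps/6,\qquad\delta=\sqrt\tau/(2M),\qquad\psi=\max\{1,\|\Psi_1\|_2,\dots,\|\Psi_M\|_2\},
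\]
and write $C_k$ for constants that depend only on $k$. Applying~\eqref{eq:family} to $\mu$ and $-\mu$ shows that
\begin{equation}\label{eq:lipschitz}
 \|A(\mu)-A(\mu')\|_2\le\|\mu-\mu'\|_\infty.
\end{equation}

\subsection{Local problems and transfer matrices}

Let $U_i$ be an orthonormal basis of $\calX_i$. For $\nu=(\mu_q)_{q\in S_i}$, a shift $t\in\R$ and $\xi=(\nu,t)\in\R^{k+1}$, define
\[
 R_i(\xi)=(A(\mu)-tI)U_i,\qquad B_i(\xi)=U_i^*R_i(\xi),\qquad\lambda_i(\nu)=\lambda_{\min}(B_i(\nu,0)).
\]
By Assumption~\ref{ass:local}, these quantities do not depend on the other parameters. The local eigenvalue $\lambda_i$ is concave. We sample it on a tensor grid of $[-1,1]^k$ with spacing at most $\gamma$, and let $\lloc_i$ be the least concave majorant of the samples. This is the SCM lower bound without a bounding box. By concavity and~\eqref{eq:lipschitz},
\begin{equation}\label{eq:localscm}
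 \lambda_i-\gamma\le\lloc_i\le\lambda_i.
\end{equation}
The set
\[
 \calK_i=\big\{(\nu,t):\ \nu\in[-1,1]^k,\ -2\le t\le\lloc_i(\nu)-\gamma\big\}
\]
is a convex polytope with nonempty interior. On $\calK_i$ we have $\gamma I\preceq B_i\preceq3I$ and $\|R_i\|_2\le3$. There we define the \emph{transfer matrix}
\begin{equation}\label{eq:transfer}
 T_i(\xi)=\Psi_i\big(I-U_iB_i(\xi)^{-1}R_i(\xi)^*\big).
\end{equation}
The second factor has norm at most $4/\gamma$. It projects onto $\ker R_i(\xi)^*$, the space of vectors that satisfy the shifted equation on the $i$th patch.

\subsection{Sampling strategy}

Near the upper boundary of $\calK_i$, the matrix $B_i$ is nearly singular and $T_i$ may vary rapidly. We adapt the samples to this boundary with a covering theorem of Arya, da Fonseca and Mount.

\begin{theorem}[\cite{AFM}]\label{thm:cover}
Let $k\ge1$, let $\calK\subset\R^{k+1}$ be a convex body with centroid $0$, and let $0<\sigma\le1$. Then $\calK$ is covered by at most $C_k\sigma^{-k/2}$ centrally symmetric convex bodies, each of which remains in $(1+\sigma)\calK$ when dilated by the factor $2$ about its centre.
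\end{theorem}

We apply this to $\calK_i$, about its centroid $\bar\xi$, with $\sigma=\gamma/6$. The covering bodies that meet $\calK_i$ are called \emph{cells}.

\begin{lemma}\label{lem:cell}
If $\calQ$ is a cell with centre $\xi_0$, then $B_i(\xi_0)\succeq\frac\gamma2I$ and
\[
 \tfrac12B_i(\xi_0)\preceq B_i(\xi)\preceq\tfrac32B_i(\xi_0),\qquad\xi\in\calQ.
\]
\end{lemma}
\begin{proof}
Since $B_i$ is affine, $B_i((1+\sigma)\xi-\sigma\bar\xi)\succeq(\gamma-3\sigma)I=\frac\gamma2I$ for $\xi\in\calK_i$. For $\xi\in\calQ$, this lower bound therefore holds at $\xi_0$ and at $\xi_0\pm2(\xi-\xi_0)$. In particular, $B_i(\xi_0)\pm2(B_i(\xi)-B_i(\xi_0))\succeq0$.
\end{proof}

Let $p$ be the smallest positive integer such that
\begin{equation}\label{eq:degree}
 \frac{12\psi(g+1)}{\gamma}\,2^{-p}\le\frac\delta2,\qquad\text{where } g=\binom{p+k+1}{k+1},
\end{equation}
and set $\eta=\delta/(2g)$. Then $p\le C_k\log(2M\psi/\tau)$. On each set $\calQ\cap\calK_i$ we choose Fekete points for the polynomials of degree at most $p$. These are at most $g$ points $\xi_j$ that maximize the absolute Vandermonde determinant for a basis of the restricted polynomials.

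\begin{lemma}\label{lem:interp}
Let $V$ have orthonormal columns. Suppose that, for every Fekete point $\xi_j$ of $\calQ\cap\calK_i$, its range contains the left singular vectors of $T_i(\xi_j)$ with singular values above $\eta$. Then
\[
 \|(I-VV^*)T_i(\xi)\|_2\le\delta,\qquad\xi\in\calQ\cap\calK_i.
\]
\end{lemma}
\begin{proof}
Write $B_i(\xi)=B_i(\xi_0)^{1/2}(I+Z(\xi))B_i(\xi_0)^{1/2}$. The matrix $Z$ is affine in $\xi$, and $\|Z\|_2\le1/2$ by Lemma~\ref{lem:cell}. Keeping $p$ terms of the Neumann series for $(I+Z)^{-1}$ in~\eqref{eq:transfer} gives a matrix polynomial of degree at most $p$ within $12\psi2^{-p}/\gamma$ of $T_i$. By Cramer's rule, the Lagrange functions $l_j$ of the Fekete points satisfy $|l_j|\le1$ on $\calQ\cap\calK_i$. They reproduce this polynomial, so~\eqref{eq:degree} gives
\[
 \Big\|T_i(\xi)-\sum_jl_j(\xi)T_i(\xi_j)\Big\|_2\le\frac\delta2.
\]
Finally, $\sum_j\|(I-VV^*)T_i(\xi_j)\|_2\le g\eta=\delta/2$.
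\end{proof}

\subsection{Upper and lower bounds}

Let $\calV$ be spanned by the following vectors, for all patches $i$ and all cells:
\begin{itemize}
\item $U_iw$, where $w$ is an eigenvector for the smallest eigenvalue of $B_i$ at the centre of the cell;
\item the singular vectors specified in Lemma~\ref{lem:interp}.
\end{itemize}
With an orthonormal basis $V$ of $\calV$ and $\nu_i=(\mu_q)_{q\in S_i}$, we define
\begin{equation}\label{eq:bounds}
 \lub(\mu)=\lambda_{\min}(V^*A(\mu)V),\qquad
 \llb(\mu)=\lub(\mu)-\begin{cases}\tau&\text{if }\lub(\mu)\le\min_i\lloc_i(\nu_i)-\gamma,\\ \eps&\text{otherwise.}\end{cases}
\end{equation}

\begin{theorem}\label{thm:abstract}
Under Assumption~\ref{ass:local}, the bounds~\eqref{eq:bounds} satisfy~\eqref{eq:task} for every $\mu\in D$. Their difference is $\tau$ whenever $\lambda(\mu)\le\min_i\lambda_i(\nu_i)-\eps$. If no matrix $T_i(\xi)$, $\xi\in\calK_i$, has more than $r$ singular values above $\eta$, then
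\[
 \dim\calV\le C_kM\eps^{-k/2}\big(1+rp^{k+1}\big).
\]
\end{theorem}
\begin{proof}
The dimension bound follows by counting, and $\lambda\le\lub$ by the minimax principle. Fix $\mu$ and write $\lambda=\lambda(\mu)$.

Suppose first that $\lambda>t:=\lloc_i(\nu_i)-\gamma$ for some $i$. The point $\xi=(\nu_i,t)$ lies in $\calK_i$, hence in a cell with some centre $\xi_0$. By~\eqref{eq:localscm}, $\lambda_{\min}(B_i(\xi))\le2\gamma$. For the unit eigenvector $w$ selected in this cell, Lemma~\ref{lem:cell} gives
\[
 w^*B_i(\xi)w\le\tfrac32\lambda_{\min}(B_i(\xi_0))\le3\lambda_{\min}(B_i(\xi))\le6\gamma=\eps.
\]
Thus $\lub(\mu)\le t+\eps<\lambda+\eps$.

In the remaining case, $(\nu_i,\lambda)\in\calK_i$ for every $i$. A unit eigenvector $u$ for $\lambda$ satisfies $R_i(\nu_i,\lambda)^*u=0$, so that
\[
 u=\sum_{i=1}^M\Psi_iu=\sum_{i=1}^MT_i(\nu_i,\lambda)u.
\]
By Lemma~\ref{lem:interp}, $e=(I-VV^*)u$ has norm at most $M\delta=\sqrt\tau/2$. For $v=u-e\in\calV$ we obtain
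\[
 \lub(\mu)-\lambda\le\frac{v^*(A(\mu)-\lambda I)v}{\|v\|_2^2}
 =\frac{e^*(A(\mu)-\lambda I)e}{1-\|e\|_2^2}\le\frac{\tau/2}{3/4}\le\tau.
\]

The test in~\eqref{eq:bounds} can succeed only in the second case, which proves~\eqref{eq:task}. If $\lambda\le\min_i\lambda_i(\nu_i)-\eps$, then the second case occurs and $\lub(\mu)\le\min_i\lambda_i(\nu_i)-3\gamma$. The test then succeeds by~\eqref{eq:localscm}.
\end{proof}

\subsection{Algorithm and computational cost}

\begin{algorithm}[ht]
\caption{Localized subspace bounds}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Family~\eqref{eq:family}, the data of Assumption~\ref{ass:local}, tolerances $\eps$ and $\tau$.
\ENSURE Data for evaluating~\eqref{eq:bounds} on all of $D$.
\FOR{$i=1,\dots,M$}
 \STATE sample $\lambda_i$ on a grid and form $\lloc_i$
 \STATE cover $\calK_i$ by cells and choose their Fekete points
 \STATE add to $\calV$ the local eigenvector $U_iw$ for each centre
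 \STATE add to $\calV$ the left singular vectors of $T_i$ above the threshold $\eta$ for each Fekete point
\ENDFOR
\STATE compute an orthonormal basis $V$ of $\calV$ and store $V^*A_qV$ for $q=0,\dots,P$
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} solves at most $C_kM\eps^{-k}$ local eigenproblems and computes at most $C_kM\eps^{-k/2}p^{k+1}$ truncated singular value decompositions. Step~3 is a geometric computation in $\R^{k+1}$ that does not involve $N$. No eigenproblem for $A(\mu)$ itself is solved, and no training set in $D$ is used. An evaluation of~\eqref{eq:bounds} takes $O(P(\dim\calV)^2)$ operations for the assembly, one eigenproblem of size $\dim\calV$, and $M$ linear programs whose size depends only on $k$ and $\eps$.

The validity of the bounds does not depend on $r$, and no unknown constant enters~\eqref{eq:bounds}. It remains to show that $r$ is small.

\section{Application to coercivity constants}\label{sec:fem}

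\subsection{Finite element setting}

Let $\Omega\subset\R^d$ be a bounded polyhedral Lipschitz domain. Let $\calX\subset H^1(\Omega)^m$ be a space of continuous Lagrange elements of fixed degree on a conforming, shape-regular simplicial mesh. Homogeneous Dirichlet conditions may be imposed on any set of nodal values, and the mesh need not be quasi-uniform. With $\mathcal Du=(u,\nabla u)$, consider
\[
 a(u,v;\mu)=\int_\Omega(\mathcal Dv)^*F(x,\mu)\,\mathcal Du,\qquad F(x,\mu)=F_0(x)+\sum_{q=1}^P\mu_qF_q(x),
\]
where the $F_q$ are measurable Hermitian matrix fields. The inner product $(\cdot,\cdot)_X$ is given in the same way by a field $F_X$, and $\|\cdot\|$ denotes its norm. We assume that $\|F(x,\mu)\|_2$ and $\|F_X(x)\|_2$ are at most $\Lambda$, that $\|u\|_{H^1}\le\Lambda\|u\|$, and, after scaling, that $|a(u,v;\mu)|\le\|u\|\|v\|$. In an orthonormal basis of $\calX$ we obtain a family~\eqref{eq:family}, and
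\[
 \lambda(\mu)=\min_{0\ne u\in\calX}\frac{a(u,u;\mu)}{\|u\|^2}
\]
is the discrete coercivity constant. No sign condition is imposed on $F$.

\begin{assume}\label{ass:fem}
For some $0<H\le1$ and $1\le k\le P$, all elements have diameter at most $H$, and on each open axis-parallel cube of side $6H$ all but at most $k$ of the fields $F_1,\dots,F_P$ vanish.
\end{assume}

In the following, $c$ and $C$ may depend on $\Omega$, $m$, $k$, $\Lambda$, the polynomial degree and the shape regularity. They do not depend on $P$, $N$, $H$, $\eps$ or $\tau$.

For a real function $\phi$, let $\phi\cdot u$ be the finite element function with nodal values $\phi(x)u(x)$. Let $\chi_1,\dots,\chi_M$ be those tensor product hat functions of the grid $H\mathbb Z^d$ that do not vanish identically on $\Omega$, and let $z_i$ be their centres. Then $cH^{-d}\le M\le CH^{-d}$. We set $\Psi_iu=\chi_i\cdot u$, and we let $\calX_i$ consist of the functions in $\calX$ whose nodal values vanish outside $z_i+(-2H,2H)^d$. These functions are supported in $\omega_i=z_i+(-3H,3H)^d$. Hence Assumption~\ref{ass:local} holds once the patches with $\calX_i=\{0\}$ are discarded.

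We recall two standard facts. First, on an element $e$ of diameter $h_e$, the quantity $\|u\|_{L^2(e)}^2$ is equivalent to $h_e^d$ times the sum of the squared nodal values, and $\|u\|_{H^1(e)}\le Ch_e^{-1}\|u\|_{L^2(e)}$. For any node $x_e$ of $e$, it follows that
\begin{equation}\label{eq:hat}
 \|(\chi_i-\chi_i(x_e))\cdot u\|_{H^1(e)}\le CH^{-1}\|u\|_{L^2(e)},
\end{equation}
and therefore $\psi\le C/H\le CM$. Second, there is $c_0\ge1$ such that every cube $Q$ of side $w\le1$ satisfies
\begin{equation}\label{eq:poincare}
 \|u\|_{L^2(Q\cap\Omega)}\le Cw\|u\|_{H^1(c_0Q\cap\Omega)}\qquad\text{if }\int_{Q\cap\Omega}u=0,
\end{equation}
where $c_0Q$ is the concentric dilate. For small $w$ this is the Poincar\'e inequality after flattening the boundary, and for larger $w$ it is trivial.

\subsection{Numerical rank of the transfer matrices}

The next lemma counts the local solutions that reach the interior of a patch. Its determinant argument follows the way Li and Wang~\cite{LW} count solutions of scalar elliptic equations. Here the shifted form need not be pointwise nonnegative, so its integrals over growing cubes need not increase. We replace them by the energies of minimal extensions.

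\begin{lemma}\label{lem:rank}
For $\xi\in\calK_i$ and $0<\eta\le1$, the number of singular values of $T_i(\xi)$ above $\eta$ is at most
\[
 C\Big(\gamma^{-1/2}\log\frac{2}{H\gamma\eta}\Big)^{d-1}.
\]
\end{lemma}
\begin{proof}
Let $\xi=(\nu,t)$, extend $\nu$ by zeros to $\mu\in D$, and set $b=a(\cdot,\cdot;\mu)-t(\cdot,\cdot)_X$. Then $b(v,v)\ge\gamma\|v\|^2$ on $\calX_i$. Call $u\in\calX$ \emph{harmonic} if $b(u,v)=0$ for all $v\in\calX_i$, and put $\rho(x)=\|x-z_i\|_\infty$.

\emph{Step 1: a cutoff estimate.} Let $\phi$ have Lipschitz constant $1/w$ and vanish where $\rho\ge2H$. The element matrices of $b$ have blocks $b^e_{xy}$ of norm at most $Ch_e^{d-2}$, and
\[
 b(\phi\cdot u,\phi\cdot u)-\operatorname{Re}b(u,\phi^2\cdot u)
 =-\frac12\sum_e\sum_{x,y\in e}(\phi(x)-\phi(y))^2\,u(x)^*b^e_{xy}u(y),
\]
where $x,y$ run over the nodes of $e$. For harmonic $u$ this gives the Caccioppoli inequality
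\begin{equation}\label{eq:cacc}
 b(\phi\cdot u,\phi\cdot u)\le Cw^{-2}\|u\|^2_{L^2(\omega_\phi)},
\end{equation}
where $\omega_\phi$ is the union of the elements having a node with $\phi\ne0$.

\emph{Step 2: increasing energies.} For $H\le s\le3H/2$, let $u_s$ minimize $b(v,v)$ among all $v\in\calX_i$ that agree with $u$ at the nodes with $\rho\le s$. It depends linearly on $u$, and it is $b$-orthogonal to the functions in $\calX_i$ that vanish at these nodes. Hence $E_s(u)=b(u_s,u_s)$ satisfies
\begin{equation}\label{eq:pyth}
 E_{s'}(u)-E_s(u)=b(u_{s'}-u_s,u_{s'}-u_s)\ge0,\qquad s\le s'.
\end{equation}
Let $N_s(u)$ be the squared $H^1$ norm of $u$ on the elements contained in $\{\rho\le s\}$. On these elements $u=u_s$, so $\gamma N_s\le CE_s$. The quadratic forms $\calE_s=E_s+\gamma N_s$ increase with $s$ and satisfy $\calE_s\le CE_s$.

\emph{Step 3: growth across one shell.} Divide $[H,3H/2]$ into $L$ intervals of length $2(c_0+6)w$, which defines $w$. Let $[s_-,s_+]$ be one of them, with midpoint $s$. We impose two sets of linear conditions on a harmonic function $u$:
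\begin{enumerate}
\item[(i)] $u=0$ on every element of diameter greater than $w$ that meets the shell $\{s_-\le\rho\le s_+\}$;
\item[(ii)] $\int_{Q\cap\Omega}u=0$ for every cube $Q$ of the grid $w\mathbb Z^d$ that meets $\{|\rho-s|\le3w\}$.
\end{enumerate}
The $w$-neighbourhood of the shell has volume at most $CH^{d-1}w$. By convexity and shape regularity, each element in (i) occupies a volume of at least $cw^d$ in it. The number of conditions is thus at most an integer $r_0$ with $1\le r_0\le CL^{d-1}$, the same for all shells.

Let $\phi$ equal $1$ where $|\rho-s|\le w$, equal $0$ where $|\rho-s|\ge2w$, and be linear in $\rho$ in between. We claim that
\begin{equation}\label{eq:two}
 b(u_s,u_s-\phi\cdot u)=0,\qquad b(u_{s_+},\phi\cdot u)=0.
\end{equation}
For the first identity, write $u_s-\phi\cdot u=v'+v''$ with $v',v''\in\calX_i$. Here $v'$ takes the values $(1-\phi)u$ at the nodes with $\rho<s-w$ and vanishes at the others, while $v''$ vanishes at all nodes with $\rho\le s$. Minimality gives $b(u_s,v'')=0$, and harmonicity gives $b(u_s,v')=b(u_s-u,v')$. An element can contribute to the last expression only if it has a node with $\rho<s-w$ and a node with $\rho>s$. Such an element is covered by (i), so $v'$ vanishes on it. Similarly, $b(u_{s_+},\phi\cdot u)=b(u_{s_+}-u,\phi\cdot u)$, and an element with a node in $\{|\rho-s|<2w\}$ and a node in $\{\rho>s_+\}$ is covered by (i). This proves~\eqref{eq:two}.

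By~\eqref{eq:two}, \eqref{eq:pyth} and the Cauchy--Schwarz inequality on $\calX_i$,
\[
 E_s(u)=b(u_s-u_{s_+},\phi\cdot u)\le\big(E_{s_+}(u)-E_s(u)\big)^{1/2}\,b(\phi\cdot u,\phi\cdot u)^{1/2}.
\]
We estimate the last factor by~\eqref{eq:cacc}. By (i), only the part of $\omega_\phi$ in $\{|\rho-s|\le3w\}$ contributes, and there we use (ii) and~\eqref{eq:poincare}. The dilated cubes have bounded overlap and lie in $\{|\rho-s|\le(c_0+4)w\}$. By (i) again, every element that meets this set and carries a nonzero part of $u$ lies in $\{s_-<\rho<s_+\}$. Thus $b(\phi\cdot u,\phi\cdot u)\le C(N_{s_+}(u)-N_{s_-}(u))$, and
\[
 \calE_{s_-}(u)\le CE_s(u)\le C\gamma^{-1/2}\big(\calE_{s_+}(u)-\calE_{s_-}(u)\big).
\]
We conclude that
\begin{equation}\label{eq:growth}
 \calE_{s_+}(u)\ge(1+c\sqrt\gamma)\,\calE_{s_-}(u)
\end{equation}
on a subspace of codimension at most $r_0$ in the harmonic functions.

\emph{Step 4: determinants.} Suppose that $T_i(\xi)$ has at least $2r_0$ singular values above $\eta$. By~\eqref{eq:transfer}, there is a space $\mathcal H$ of harmonic functions, of dimension $2r_0$, on which $\|\Psi_iu\|\ge\eta\gamma\|u\|/4$. Since $\Psi_iu=\Psi_iu_H$, every $u\in\mathcal H$ satisfies
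\[
 \calE_H(u)\ge\gamma\|u_H\|^2\ge cH^2\gamma^3\eta^2\|u\|^2.
\]
On the other hand, $\calE_{3H/2}(u)\le CH^{-2}\|u\|^2$ follows from~\eqref{eq:cacc} with a cutoff equal to $1$ on $\{\rho\le3H/2\}$. For each shell, all eigenvalues of $\calE_{s_+}$ relative to $\calE_{s_-}$ on $\mathcal H$ are at least $1$. By~\eqref{eq:growth}, at least $r_0$ of them are at least $1+c\sqrt\gamma$. Multiplying the determinant ratios of the $L$ shells yields
\[
 (1+c\sqrt\gamma)^{r_0L}\le\big(CH^{-4}\gamma^{-3}\eta^{-2}\big)^{2r_0}.
\]
This fails for $L=\lceil C'\gamma^{-1/2}\log(2/(H\gamma\eta))\rceil$ with a sufficiently large constant $C'$. For this $L$, fewer than $2r_0\le CL^{d-1}$ singular values exceed $\eta$.
\end{proof}

\subsection{A priori dimension bounds}

\begin{theorem}\label{thm:main}
In the finite element setting above, let Assumption~\ref{ass:fem} hold, and let $0<\eps\le1$ and $0<\tau\le\eps/2$. Then Algorithm~\ref{alg} returns a subspace with
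\[
 \dim\calV\le C\,M\,\eps^{-(k+d-1)/2}\,\log^{k+d}(2M/\tau).
\]
For every $\mu\in[-1,1]^P$, the bounds~\eqref{eq:bounds} enclose the discrete coercivity constant and differ by at most $\eps$. They differ by $\tau$ whenever $\lambda(\mu)\le\min_i\lambda_i(\nu_i)-\eps$.
\end{theorem}
\begin{proof}
Since $\psi$ and $1/H$ are at most $CM$, both $p$ and $\log(2/(H\gamma\eta))$ are at most $C\log(2M/\tau)$. Insert Lemma~\ref{lem:rank} into Theorem~\ref{thm:abstract}.
\end{proof}

For the block geometry of Example~\ref{ex:block} and $\tau=\eps/2$, the dimension is $O(P\eps^{-5/2}\log^6(P/\eps))$. That scalar example could also be handled by a pointwise estimate, but the same dimension bound holds for elasticity and for indefinite lower-order terms. In the last statement of the theorem, the dimension grows only polylogarithmically with $1/\tau$, regardless of crossings among the global eigenvalues.

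The factors $M$ and $\eps^{-k/2}$ cannot be avoided by any choice of subspace. The second one is familiar from the approximation of convex bodies by polytopes~\cite{Dud}.

\begin{theorem}\label{thm:sharp}
Let $H$ be sufficiently small and $\eps\le1/24$. There is a scalar problem such that, on all sufficiently fine meshes, Assumption~\ref{ass:fem} holds and every subspace whose smallest Ritz value is within $\eps$ of $\lambda(\mu)$ on $D$ has dimension at least $cM\eps^{-k/2}$.
\end{theorem}
\begin{proof}
Use the $H^1$ inner product and no Dirichlet conditions. Choose $M'\ge cM$ cubes of side $H$ in $\Omega$, at mutual distance at least $6H$ in the maximum norm. Give the $j$th cube its own parameter vector $\mu^{(j)}\in[-1,1]^k$. Let $Y\subset[1/2,1]^k$ be a grid with spacing $\sqrt{6k\eps}$ and $|Y|\ge(24k\eps)^{-k/2}$. In each cube choose disjoint balls $O_{j,y}$, $y\in Y$. Set
\[
 F(x,\mu)=\frac{\|y\|_2^2-2y^T\mu^{(j)}}{3k}\,I\quad\text{on }O_{j,y},\qquad F=0\quad\text{elsewhere}.
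\]
Take $\mu^{(j)}=y$ and all other parameters zero. The scalar coefficient equals $-\|y\|_2^2/(3k)$ on $O_{j,y}$ and is larger by at least $2\eps$ everywhere else. If each ball supports a basis function, this value is $\lambda(\mu)$. A unit vector with Rayleigh quotient at most $\lambda(\mu)+\eps$ then has at least half of its squared norm on $O_{j,y}$. Hence an orthonormal basis $v_1,\dots,v_n$ of the subspace satisfies $\sum_l\|v_l\|^2_{H^1(O_{j,y})}\ge1/2$. Summing over all balls gives $n\ge M'|Y|/2$.
\end{proof}

Thus the dimension in Theorem~\ref{thm:main} is optimal up to logarithms for $d=1$. For $d\ge2$ a gap of order $\eps^{-(d-1)/2}$ remains.

Parameters with global support, such as those of a Karhunen--Lo\`eve expansion, are covered when the coefficient has some spatial regularity. Fix $0<\alpha\le1$ and a partition of $\Omega$ into $n_0$ measurable sets. Let $\mathcal F$ consist of all Hermitian fields with $\|F(x)\|_2\le1$ and $\|F(x)-F(y)\|_2\le\|x-y\|_2^\alpha$ whenever $x$ and $y$ lie in the same set.

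\begin{corollary}\label{cor:holder}
Let $X$ be the $H^1$ inner product, let $0<\eps\le1$, and suppose that all elements have diameter at most $\eps^{1/\alpha}$. There is one subspace of dimension at most $C\eps^{-\kappa}$ whose smallest Ritz value is within $\eps$ of the discrete coercivity constant for every $F\in\mathcal F$. Here $\kappa$ depends only on $d$, $m$, $\alpha$ and $n_0$, and $C$ may now also depend on $\alpha$ and $n_0$.
\end{corollary}
\begin{proof}
Intersect the partition with a grid of cubes of diameter $(\eps/3)^{1/\alpha}$, and replace $F$ on each piece by its value at one point. This changes every Rayleigh quotient by at most $\eps/3$. Treat the real and imaginary parts of the entries of these values as parameters in $[-1,1]$. After division by $2m(d+1)$, the resulting family is normalized. It satisfies Assumption~\ref{ass:fem} with $H=\eps^{1/\alpha}$ and with $k$ bounded in terms of $d,m,\alpha,n_0$. Apply Theorem~\ref{thm:main} with the tolerance $\eps/(6m(d+1))$, and with $\tau$ equal to half of it.
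\end{proof}

In particular, every family with coefficients in $\mathcal F$ admits guaranteed bounds at an algebraic rate that is independent of the number of its parameters.

\section{Extension to inf-sup constants}\label{sec:infsup}

We keep the setting of Section~\ref{sec:fem} but allow the fields $F_q$ to be non-Hermitian. The discrete inf-sup constant is $\beta(\mu)=\sigma_{\min}(A(\mu))$. It is an eigenvalue, and also the smallest singular value, of
\[
 \widehat A(\mu)=\begin{bmatrix}0&A(\mu)\\A(\mu)^*&0\end{bmatrix}.
\]
This matrix represents a Hermitian system with $2m$ components, for which we define $\calX_i$, $U_i$ and $\Psi_i$ as before. Its shifted local problems are indefinite, so we solve them in the least-squares sense.

\begin{theorem}\label{thm:infsup}
Let Assumption~\ref{ass:fem} hold and $0<\eps\le1$. There is a matrix $V$ with at most $CM^{2k+d+3}\eps^{-(k+d+1)}$ orthonormal columns such that
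\[
 \beta(\mu)\le\sigma_{\min}(\widehat A(\mu)V)\le\beta(\mu)+\eps,\qquad\mu\in D.
\]
\end{theorem}
\begin{proof}
Set $\eta=\eps/(8M)$. For a patch $i$ and $\xi=(\nu,t)\in[-1,1]^{k+1}$, extend $\nu$ by zeros and define
\[
 \widehat B_i(\xi)=\widehat A(\nu)-tI,\qquad R_i(\xi)=\widehat B_i(\xi)U_i,\qquad
 Z_i(\xi)=\widehat B_i(\xi)\Psi_i-\Psi_i^*\widehat B_i(\xi).
\]
Let $\mathcal Z_i(\xi)$ be spanned by the left singular vectors of $Z_i(\xi)$ with singular values above $\eta$. Take a grid in $[-1,1]^{k+1}$ with spacing at most $\eta/(2\psi)$ and at most $(C\psi/\eta)^{k+1}$ points. For each patch and each grid point $\xi'$, we include in $\calV=\operatorname{range}(V)$ the space $U_iR_i(\xi')^+\mathcal Z_i(\xi')$, where $^+$ denotes the pseudoinverse. We also include $U_iw$, where $w$ is a right singular vector for $\sigma_{\min}(R_i(\xi'))$.

We first count dimensions. If $b$ is the form of $\widehat B_i(\xi')$, then $Z_i(\xi')$ represents $b(\chi_i\cdot u,v)-b(u,\chi_i\cdot v)$. The contribution of an element does not change when a constant is subtracted from $\chi_i$. By~\eqref{eq:hat}, this expression is therefore bounded in modulus by
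\[
 CH^{-1}\big(\|u\|_{L^2(\omega_i\cap\Omega)}\|v\|+\|u\|\|v\|_{L^2(\omega_i\cap\Omega)}\big).
\]
Cover $\omega_i$ by $C\eta^{-d}$ cubes of side $cH\eta$. By~\eqref{eq:poincare}, the bound is at most $\eta\|u\|\|v\|$ if $u$ and $v$ have mean zero on the part of each cube in $\Omega$. Hence $\dim\mathcal Z_i(\xi')\le C\eta^{-d}$. Since $\psi\le CM$, the stated bound on $\dim\calV$ follows.

Now fix $\mu$ and put $t=\beta(\mu)$ and $\widehat B=\widehat A(\mu)-tI$. It suffices to find $0\ne v\in\calV$ with $\|\widehat Bv\|_2\le\eps\|v\|_2$. For each $i$, evaluate $\widehat B_i$, $R_i$, $Z_i$ and $\mathcal Z_i$ at a grid point nearest to $(\nu_i,t)$. Then $\|(\widehat B-\widehat B_i)U_i\|_2\le\eta/\psi$. If $\sigma_{\min}(R_i)\le\eps/2$ for some $i$, we can take $v=U_iw$.

Otherwise, let $u$ be a unit vector with $\widehat Bu=0$. We have
\[
 \|\widehat B_i\Psi_iu-Z_iu\|_2=\|\Psi_i^*(\widehat B_i-\widehat B)u\|_2\le\eta,
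\]
so there is $f_i\in\mathcal Z_i$ with $\|\widehat B_i\Psi_iu-f_i\|_2\le2\eta$. Put $v_i=U_iR_i^+f_i\in\calV$. Since $\Psi_iu\in\calX_i$ and $R_i$ has full column rank,
\[
 e_i:=\Psi_iu-v_i=U_iR_i^+(\widehat B_i\Psi_iu-f_i).
\]
Thus $\|e_i\|_2\le4\eta/\eps=1/(2M)$ and $\|\widehat B_ie_i\|_2\le2\eta$, which implies $\|\widehat Be_i\|_2\le3\eta$. The vector $v=\sum_iv_i=u-\sum_ie_i$ satisfies $\|v\|_2\ge1/2$ and $\|\widehat Bv\|_2\le3\eps/8$.
\end{proof}

Once the $(P+1)^2$ matrices $V^*\widehat A_q\widehat A_{q'}V$ are stored, the lower bound $\sigma_{\min}(\widehat A(\mu)V)-\eps$ can be evaluated at a cost independent of $N$. With Theorem~\ref{thm:infsup} in place of Theorem~\ref{thm:main}, the proof of Corollary~\ref{cor:holder} also applies to the inf-sup constants of non-Hermitian piecewise H\"older fields.

\section{Conclusions}

Guaranteed lower bounds for a large matrix with many parameters can be exponentially more expensive than accurate approximations. By Theorem~\ref{thm:curse}, this can happen with a large spectral gap, and it affects every reliable black-box method. For finite element discretizations of second-order systems, the difficulty disappears when each patch is influenced by a bounded number of parameters. Algorithm~\ref{alg} then encloses the coercivity constant on the whole parameter domain, using a subspace whose dimension is nearly linear in the number of patches. Inf-sup constants and piecewise H\"older coefficients admit polynomial bounds as well.

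Our results concern exact arithmetic and absolute errors, and we have not tested the algorithm numerically. The optimal power of $\eps$ for $d\ge2$ remains open, and the exponents in Corollary~\ref{cor:holder} and Theorem~\ref{thm:infsup} have not been optimized.

\appendix
\section{Proof of Lemma~\ref{lem:hidden}}\label{app}

We condition on the random choices of the procedure. We may assume that it makes exactly $m$ products, and that the vectors applied to the same matrix from the same side are orthonormal. Let $v_i$ be the $i$th vector and $q_i$ the index of the matrix. For large $P$ we have $|z_q|\le1$.

\emph{The likelihood ratio.} Consider a product from the right, and let $\Pi$ project onto the vectors previously applied to the same matrix from the left. The component of the answer in the range of $\Pi$ is already known. Given $u$ and the past, the unobserved block of $G_{q_i}$ still has independent Gaussian entries. The remaining component is therefore distributed as $(I-\Pi)y_i$, where
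\[
 y_i\sim\mathcal N(0,I/n)\ \text{ under }\Prob_0,\qquad
 y_i\sim\mathcal N\big(z_{q_i}(u^Tv_i)u,\,I/n\big)\ \text{ under }\Prob_s.
\]
The same holds for products from the left. We can thus generate the run from $y_1,\dots,y_m$ by one rule in all cases. With the standard Gaussian vector $x=\sqrt n\,u$, the density of $(y_1,\dots,y_m)$ under $\Prob_s$ relative to $\Prob_0$ is
\begin{equation}\label{eq:ratio}
 \mathcal L_s=\E_x\exp\sum_{i=1}^m\Big(z_{q_i}(x^Tv_i)(x^Ty_i)-\frac{\|x\|_2^2}{2n}\,z_{q_i}^2(x^Tv_i)^2\Big).
\end{equation}
Since $\Prob_s(\mathcal A_s)\ge0.9\,\big(\Prob_0(\mathcal A_s)-\Prob_0(\mathcal L_s<0.9)\big)$, it suffices to prove that $\E_s\Prob_0(\mathcal L_s<0.9)\le0.03$. From now on we work under $\Prob_0$, with an independent random vertex $s$.

Let $e_i$ be the normalized component of $y_i$ orthogonal to $v_1,\dots,v_i,y_1,\dots,y_{i-1}$. The vectors $e_i$ are orthonormal, and $v_i^Te_l=0$ for $l\ge i$. Fewer than $2m$ directions are removed from the fresh Gaussian vector $y_i$, so $\E\|y_i-e_i\|_2^2\le6m/n$. With probability at least $0.99$,
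\begin{equation}\label{eq:close}
 \sum_i\|y_i-e_i\|_2\le Cm^{3/2}n^{-1/2}.
\end{equation}

\emph{A nilpotent matrix.} Define
\[
 K=\sum_{i=1}^mz_{q_i}e_iv_i^T=\sum_{q=1}^Pz_qK_q,\qquad K_q=\sum_{i:\,q_i=q}e_iv_i^T.
\]
The matrix $K$ is nilpotent, because its range lies in the span of the $e_i$ and $Ke_l$ involves only those $e_i$ with $i>l$. The vectors $v_i$ with $q_i=q$ form two orthonormal families, so $\sum_qK_qK_q^T\preceq2I$. Also $\sum_q\|K_q\|_F^2=m$. By induction, the squared Frobenius norms of all $P^j$ products of $j$ matrices $K_q$ sum to at most $2^jm$.

For an independent copy $z'$ of $z$, Khintchine's inequality gives
\[
 \big\|\E_s\,z^{\otimes j}(z^{\otimes j})^T\big\|_F^2=\E(z^Tz')^{2j}
 \le(2j-1)!!\,\Big(\frac{25^4}{P}\Big)^j\le\Big(\frac{25^4j}{P}\Big)^j.
\]
Each entry of $K^j$ is a linear function of $z^{\otimes j}$, whose coefficients are the corresponding entries of these products. It follows that
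\[
 \E_s\|K^j\|_F^2\le2^jm\Big(\frac{25^4j}{P}\Big)^{j/2}\le4^{-j}m,
 \qquad1\le j\le j_0:=\Big\lfloor\frac{P}{64\cdot25^4}\Big\rfloor.
\]
Since $m\le e^{cP}$, Markov's inequality shows that $\|K^{j_0}\|_2\le1/2$ and $\sum_{1\le j<j_0}\|K^j\|_2\le100\sqrt m$ hold together with probability at least $0.98$. In that case
\begin{equation}\label{eq:resolvent}
 R:=(I-K)^{-1}=(I-K^{j_0})^{-1}\sum_{0\le j<j_0}K^j\qquad\text{satisfies}\qquad\|R\|_2^2\le Cm.
\end{equation}

\emph{Change of variables.} Assume~\eqref{eq:close} and~\eqref{eq:resolvent}, and substitute $x=R\zeta$ in~\eqref{eq:ratio}. The Jacobian is $1$, and
\[
 \|\zeta\|_2^2=\|x\|_2^2-2x^TKx+\|Kx\|_2^2,\qquad\|Kx\|_2^2=\sum_iz_{q_i}^2(x^Tv_i)^2.
\]
With $\zeta$ standard Gaussian, we obtain
\[
 \mathcal L_s=\E_\zeta\exp\Big(\sum_iz_{q_i}(x^Tv_i)\,x^T(y_i-e_i)+\frac{n-\|x\|_2^2}{2n}\,\|Kx\|_2^2\Big).
\]
The expected modulus of the sum is at most $\|R\|_2^2\sum_i\|y_i-e_i\|_2\le Cm^{5/2}n^{-1/2}$. The random variable $\|Kx\|_2^2$ has $L^2$ norm at most $\sqrt3\,m\|R\|_2^2\le Cm^2$. The matrix $R^TR-I$ has rank at most $2m$ and norm at most $Cm$, so $n-\|x\|_2^2$ has $L^2$ norm at most $\sqrt{2n}+Cm^2$. The inequalities of Jensen and Cauchy--Schwarz now give
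\[
 \log\mathcal L_s\ge-C\big(m^{5/2}n^{-1/2}+m^4n^{-1}\big)\ge\log0.9,
\]
provided that $n/m^5$ exceeds a sufficiently large absolute constant. \qed

\end{document}
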